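\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.54cm]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Feas}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A sharp quadratic reduction for integer resource allocation problems\\ with unequal weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the allocation of a resource under submodular constraints at cost $\sum_i a_i f(x_i/a_i+b_i)$. If the variables are continuous, or if they are integer and the weights $a_i$ are equal, an optimal solution for quadratic $f$ is known to be optimal for every convex $f$. For integer variables and unequal weights, a common optimal solution need not exist. In this article, we extend the reduction to that case with the smallest possible loss. We show that one quadratic problem yields an allocation that matches the optimal value for every convex $f$ after a displacement of the arguments of $f$, and we determine exactly which displacements suffice. Both known results follow as the cases in which the displacement vanishes. For nonnegative arguments and non-decreasing $f$, the best possible loss is a factor $5/4$ in the arguments. We also characterize the parameters for which there is no loss, and we show that three quadratic problems suffice to solve the integer problem exactly for any given $f$.
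\end{abstract}

\section{Introduction}

In a resource allocation problem (RAP), a fixed supply has to be shared among $n$ activities at minimum cost. Often the cost of activity $i$ has the form $a_i f(y_i)$, where $a_i>0$ is a weight, $y_i=x_i/a_i+b_i$ is the \emph{level} that the activity reaches when it receives the amount $x_i$, and $f$ is a convex function common to all activities. Schoot Uiterkamp, Gerards, and Hurink \cite{SGH} call such costs $(a,b,f)$-separable. Their main result is that, under submodular constraints, an optimal solution for $f(y)=\frac12y^2$ is optimal for all convex $f$. One can therefore use algorithms for quadratic RAPs, and one does not have to know $f$.

For indivisible resources the situation is more delicate. Corollary~1 of the preprint \cite{SGH} states the reduction for integer variables and arbitrary weights, but the derivative condition on which it rests does not characterize integer optima. Indeed, let two units be shared between two activities with
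\begin{equation}\label{eq_example}
a=(5,2),\qquad b=(0,0).
\end{equation}
The allocations $(2,0)$, $(1,1)$, $(0,2)$ cost $0.8$, $0.7$, $2$ for $f(y)=y^2$, and $0.128$, $0.133$, $2$ for $f(y)=y^4$. No allocation is optimal for both. This effect is familiar from apportionment, where different objectives lead to different divisor methods \cite{BY}. Since machines have different speeds and strata have different sizes, it is natural to ask how much of the reduction survives.

The literature provides exact results in two settings. For continuous variables, the reduction goes back to Veinott \cite{Veinott} for network flows and to Fujishige \cite{Fuj80} and Nagano and Aihara \cite{NA} for base polyhedra. For integer variables and equal weights, Tamir \cite{Tamir} proved that a common optimal solution exists, and Frank and Murota \cite{FM} described the structure of these solutions. The closest later work is that of Schoot Uiterkamp \cite{SU25}, who extends the result of \cite{SGH} to related polyhedra and proves converses. There, the integer results are stated for unit weights only. Approximate results are usually formulated by rescaling the argument of the objective, an idea that we take from Goel and Meyerson \cite{GM}. That work and the work on all-norm approximation \cite{AERW,CS} concern objectives that are symmetric in the activities. We are not aware of an earlier sharp guarantee for the weighted integer problem.

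We determine this guarantee for all submodular constraints. Our contributions are the following:
\begin{enumerate}
\item We show that one quadratic RAP with $2n$ variables gives an allocation that is optimal for all non-decreasing convex $f$ up to an explicit displacement of the levels, and that no smaller displacement can be guaranteed by any method (Theorem~\ref{th_main}). In particular, if $x_i+a_ib_i\ge K\ge0$ on the feasible set, the best factor by which the levels must be scaled is
\[
1+\bigl(\sqrt{K+1}+\sqrt{2K+1}\bigr)^{-2}\le \tfrac54 .
\]
\item For arbitrary convex $f$, we find all pairs of downward and upward displacements that can be guaranteed (Theorem~\ref{th_two}). This implies both the continuous reduction and the integer reduction with equal weights.
\item We characterize the pairs $(a,b)$ for which the integer reduction is exact (Theorem~\ref{th_exact}). They include vectors $a$ with arbitrarily many different entries.
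\item We show that for each given $f$ the integer problem reduces exactly to three quadratic RAPs, two of which do not depend on $f$ (Theorem~\ref{th_three}).
\end{enumerate}

Section~\ref{sec_pre} fixes the notation and the problems. Section~\ref{sec_red} contains the reduction results, Section~\ref{sec_alg} their algorithmic counterpart, and Section~\ref{sec_app} two applications. We conclude in Section~\ref{sec_con}. Two lemmas are proved in the appendices.

\section{Problem formulation and preliminaries}\label{sec_pre}

\subsection{Notation and definitions}

Let $\N=\{1,\dots,n\}$, let $e^i$ be the $i$th unit vector, and write $x(S)=\sum_{i\in S}x_i$ and $s^+=\max\{s,0\}$. Our feasible sets are the finite sets
\[
\Feas=\{x\in\mathbb Z^n \mid x(S)\le r(S)\text{ for all }S\subseteq\N,\ x(\N)=r(\N)\},
\]
where $r:2^\N\to\mathbb Z$ is submodular and $r(\emptyset)=0$. For $x\in\Feas$, the set $\E(x)$ of \emph{exchangeable pairs} consists of all $(i,k)$ with $i\ne k$ and $x-e^i+e^k\in\Feas$. We use two known facts. The first is the exchange property of M-convex sets \cite[Chapter~4]{Murota}. A proof of the second is included in Appendix~\ref{app_hall}.

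\begin{lemma}\label{lem_exchange}
Let $x,z\in\Feas$.
\begin{enumerate}
\item If $x_i>z_i$, there is $k$ with $x_k<z_k$ such that $x-e^i+e^k$ and $z+e^i-e^k$ are in $\Feas$.
\item The vector $z-x$ is a sum, with repetitions allowed, of vectors $e^k-e^i$ with $(i,k)\in\E(x)$, $x_i>z_i$, and $x_k<z_k$.
\end{enumerate}
\end{lemma}

An \emph{instance} is a triple $(\Feas,a,b)$ with $a\in\mathbb R^n_{>0}$ and $b\in\mathbb R^n$. We put
\[
w_i=\frac1{a_i},\qquad Y_i(j)=jw_i+b_i,\qquad \Phi_f(x)=\sum_{i\in\N}a_if(Y_i(x_i)),\qquad \OPT_f=\min_{x\in\Feas}\Phi_f(x).
\]
When $x$ is clear, we write $y_i=Y_i(x_i)$. A convex function $f$ only needs to be finite on an interval containing the points at which we evaluate it.

The \emph{cell} of the $j$th unit of activity $i$ is the interval $I_{i,j}=[Y_i(j-1),Y_i(j)]$, which has length $w_i$. The marginal cost of this unit is the slope of the chord of $f$ over $I_{i,j}$. For $f(y)=\frac12y^2$, it is the midpoint of the cell. The cell is \emph{relevant} if $\min_{x\in\Feas}x_i<j\le\max_{x\in\Feas}x_i$.

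The \emph{mirror image} of an instance is $(-\Feas,a,-b)$. It is again an instance, with submodular function $r(\N\setminus S)-r(\N)$. Mirroring negates the levels, reverses the exchangeable pairs, and interchanges the roles of non-decreasing and non-increasing functions.

\subsection{Problem classification}

As in \cite{SGH}, we denote the minimization of $\Phi_f$ over $\Feas$ by $(a,b,f)$-S/$\beta$/I, and its special case $f(y)=\frac12y^2$ by $(a,b)$-Q/$\beta$/I. Here $\beta$ is the constraint type. General submodular constraints have type SC. Type Box consists of an equation for $x(\N)$ and bounds $l_i\le x_i\le u_i$. Types GBC, NC, and LC add lower and upper bounds on $x(S)$ for $m$ sets $S$ that form a partition, a chain, and a laminar family, respectively. We assume finite integer data and feasibility, so that these are special cases of SC \cite{Fuj05,SGH}. For SC we set $l_i=r(\N)-r(\N\setminus\{i\})$ and $u_i=r(\{i\})$.

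To \emph{split} a variable means to substitute for $x_i-l_i$ a sum of nonnegative integer variables whose upper bounds add up to $u_i-l_i$. The bounds on $x_i$ then become redundant. Hence splitting preserves the types Box, GBC, NC, and LC, as well as the number $m$. It also preserves SC, since M-convex sets are closed under splitting of coordinates and nonempty intersection with integer boxes \cite{Murota}.

We further classify instances by the lengths of their cells. Let $\lambda\in[0,1]$, and let $\omega(y)=\omega_0+\varepsilon y$ be an affine function with $\varepsilon\le1$ that is positive somewhere. An instance is \emph{$(\omega,\lambda)$-bounded} if $\omega$ is nonnegative at all levels of feasible solutions and every relevant cell $[y-w,y]$ satisfies
\begin{equation}\label{eq_bounded}
\lambda\,\omega(y)\le w\le\omega(y).
\end{equation}
Every instance is bounded in this sense, with $\omega\equiv\max_iw_i$ and $\lambda=\min_ia_i/\max_ia_i$. An instance with nonnegative levels is also bounded with $\omega(y)=y$ and $\lambda=0$, whatever its weights are. The first choice will give additive guarantees and the second multiplicative ones.

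\section{Reduction of integer $(a,b,f)$-separable RAPs to quadratic RAPs}\label{sec_red}

We first give a local condition that replaces the optimality condition of \cite{SGH}. We then construct a quadratic RAP whose optimal solutions satisfy it, and show that the resulting guarantee is best possible.

\begin{condition}\label{cond}
The solution $x\in\Feas$ and the vector $d\in\mathbb R^n_{\ge0}$ satisfy
\[
y_k+(1-\theta)w_k\ \ge\ y_i-\max\Bigl\{d_i+\theta w_i,\ \frac{d_i}{1-\theta}\Bigr\}
\qquad\text{for all }(i,k)\in\E(x),\ \theta\in[0,1).
\]
\end{condition}

\begin{lemma}\label{lem_cond}
Under Condition~\ref{cond}, we have $\sum_ia_if(y_i-d_i)\le\OPT_f$ for every non-decreasing convex $f$.
\end{lemma}

\begin{proof}
On a finite set of points, $f$ agrees with a constant plus a nonnegative combination of functions $s\mapsto(s-t)^+$. We may thus assume $f(s)=(s-t)^+$. The cost of the next unit of activity $k$ is then
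\[
\eta_k=\min\bigl\{1,\ (y_k+w_k-t)^+/w_k\bigr\}.
\]
Let $z\in\Feas$ and $P=\{i\mid z_i<x_i\}$. For $i\in P$, put $D_i=(x_i-z_i)w_i\ge w_i$ and $\theta_i=\min\{\eta_k\mid(i,k)\in\E(x)\}$. By convexity, an activity $k\notin P$ costs at least $a_kf(y_k)+(z_k-x_k)\eta_k$ in $z$. By Lemma~\ref{lem_exchange}(2), $\sum_{k\notin P}(z_k-x_k)\eta_k\ge\sum_{i\in P}(x_i-z_i)\theta_i$. Therefore
\[
\Phi_f(z)\ge\sum_{k\notin P}a_kf(y_k)+\sum_{i\in P}a_i\bigl[(y_i-D_i-t)^++\theta_iD_i\bigr].
\]
It remains to show that each bracket is at least $(y_i-d_i-t)^+$. If this fails for $i$, then
\[
y_i-d_i-t>\theta_iD_i\qquad\text{and}\qquad y_i-d_i-t>y_i-D_i-t+\theta_iD_i .
\]
The second inequality gives $\theta_i<1$ and $D_i>d_i/(1-\theta_i)$. Together with $D_i\ge w_i$, the first then gives
\[
t<y_i-d_i-\theta_i\max\Bigl\{w_i,\frac{d_i}{1-\theta_i}\Bigr\}
=y_i-\max\Bigl\{d_i+\theta_iw_i,\frac{d_i}{1-\theta_i}\Bigr\}.
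\]
Let $k$ attain the minimum that defines $\theta_i$. Condition~\ref{cond} yields $t<y_k+(1-\theta_i)w_k$. Hence $\eta_k>\theta_i$, a contradiction.
\end{proof}

The constant that governs the reduction is
\begin{equation}\label{eq_cstar}
c^*(\varepsilon,\lambda)=\max_{\lambda\le\mu\le1}\frac{\mu(1-\mu)}{1+\mu-\varepsilon\mu^2}
=\begin{cases}
\dfrac1{3+2\sqrt{2-\varepsilon}}&\text{if }\lambda\le\dfrac1{1+\sqrt{2-\varepsilon}},\\[3mm]
\dfrac{\lambda(1-\lambda)}{1+\lambda-\varepsilon\lambda^2}&\text{otherwise.}
\end{cases}
\end{equation}
To verify the second equality, note that the reciprocal of the maximized fraction is $\varepsilon+\frac1\mu+\frac{2-\varepsilon}{1-\mu}$. This is convex on $(0,1)$ and is smallest at $\mu=1/(1+\sqrt{2-\varepsilon})$. We always have $c^*\le\frac15$, and $c^*=0$ if $\lambda=1$.

For $c\in[0,\frac12]$, define the strictly increasing affine functions
\[
\sigma(y)=y-c\,\omega(y),\qquad\tau(y)=y-\tfrac12\omega(y),
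\]
and assign to a cell $[y-w,y]$ the \emph{price}
\begin{equation}\label{eq_price}
\kappa(y,w)=\min\bigl\{y,\ \sigma\bigl(\tau^{-1}(y-w/2)\bigr)\bigr\}.
\end{equation}
Thus short cells are priced at their upper endpoint and long cells at an affine function of their midpoint. Let
\[
\Psi_c(x)=\sum_{i\in\N}\ \sum_{j=l_i+1}^{x_i}\kappa(Y_i(j),w_i).
\]
The prices are chosen to make the following lemma true. We prove it in Appendix~\ref{app_price}.

\begin{lemma}\label{lem_price}
Let $c^*(\varepsilon,\lambda)\le c\le\frac12$. If two cells $[y-w,y]$ and $[y'-w',y']$ satisfy \eqref{eq_bounded} and $\kappa(y,w)\le\kappa(y',w')$, then
\[
y'-\theta w'\ \ge\ y-\max\Bigl\{c\,\omega(y)+\theta w,\ \frac{c\,\omega(y)}{1-\theta}\Bigr\}\qquad\text{for all }\theta\in[0,1).
\]
\end{lemma}

\begin{theorem}\label{th_main}
Let $\omega$ and $\lambda$ be as in Section~\ref{sec_pre}.
\begin{enumerate}
\item Let $c^*(\varepsilon,\lambda)\le c\le\frac12$. In every $(\omega,\lambda)$-bounded instance, every minimizer $x$ of $\Psi_c$ over $\Feas$ satisfies
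\begin{equation}\label{eq_main}
\sum_{i\in\N}a_if\bigl(y_i-c\,\omega(y_i)\bigr)\le\OPT_f\qquad\text{for all non-decreasing convex }f .
\end{equation}
\item Such a minimizer is obtained from one integer quadratic RAP with $2n$ variables and the same constraint type.
\item If $0\le c<c^*(\varepsilon,\lambda)$, there is an $(\omega,\lambda)$-bounded instance of type Box with $n=2$ in which no feasible solution satisfies \eqref{eq_main}.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (1): Let $(i,k)\in\E(x)$. The cells $I_{i,x_i}$ and $I_{k,x_k+1}$ are relevant, and optimality of $x$ gives $\kappa(y_i,w_i)\le\kappa(y_k+w_k,w_k)$. By Lemma~\ref{lem_price}, Condition~\ref{cond} holds with $d_i=c\,\omega(y_i)\ge0$. Now apply Lemma~\ref{lem_cond}.

Part (2): As a function of $j$, the price $\kappa(Y_i(j),w_i)$ is the minimum of two affine functions with positive slopes. Hence there is an integer $j_i\in[l_i,u_i]$ such that the price agrees with one of them on each of the ranges $l_i<j\le j_i$ and $j_i<j\le u_i$. Split $x_i$ into two variables, one for each range, and use the prices of that range as marginal costs. An increasing affine sequence of marginal costs has the form $(j-\frac12)/\tilde a+\tilde b$ with $\tilde a>0$, so the result is a quadratic RAP. Since the prices increase with $j$, the cheapest representation of a given $x_i$ fills the first variable first. The cheapest representation of $x$ therefore costs $\Psi_c(x)$ plus a constant.

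Part (3): By \eqref{eq_cstar}, there is $\mu\in[\lambda,1]$ with $c(1+\mu-\varepsilon\mu^2)<\mu(1-\mu)$. Then $\mu>0$ and
\begin{equation}\label{eq_gap}
c+\mu(1-c\varepsilon)<1-c/\mu .
\end{equation}
Choose $y$ with $\omega(y)>0$, and put $t=y-\mu\omega(y)$ and $v_0=\sigma^{-1}(y)$. We have $v_0-y=c\,\omega(v_0)$ and $\omega(y)=(1-c\varepsilon)\omega(v_0)$. Thus $(v_0-t)/\omega(v_0)$ is the left-hand side of \eqref{eq_gap}, and $v_0-\omega(v_0)<y$. Any $v$ slightly larger than $v_0$ therefore satisfies
\[
\omega(v)>0,\qquad v-\omega(v)<y<\sigma(v),\qquad\frac{v-t}{\omega(v)}<1-\frac c\mu .
\]
Take $\Feas=\{e^1,e^2\}$, and choose $a,b$ such that $I_{1,1}=[t,y]$ and $I_{2,1}=[v-\omega(v),v]$. Both cells satisfy \eqref{eq_bounded}, and $\omega$ is nonnegative at their lower endpoints because $\varepsilon\le1$. For $x=e^2$ and $f(s)=(s-y)^+$, the left-hand side of \eqref{eq_main} is positive, while $\Phi_f(e^1)=0$. For $x=e^1$ and $f(s)=(s-t)^+$, it is at least $a_1(\sigma(y)-t)=1-c/\mu$, while $\Phi_f(e^2)=(v-t)/\omega(v)$ is smaller.
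\end{proof}

Linear functions $\omega$ give guarantees that depend neither on the weights nor on $n$. Put
\[
\rho_K=1+\frac1{(\sqrt{K+1}+\sqrt{2K+1})^2}\quad(K\ge0),\qquad
\bar\rho_K=1+\frac1{3K+2\sqrt{K(2K+1)}}\quad(K>0).
\]
For example, $\rho_0=5/4$ and $\bar\rho_1=2/\sqrt3$.

\begin{corollary}\label{cor_mult}
Suppose that $x_i+a_ib_i\ge K\ge0$ for all $x\in\Feas$ and $i\in\N$.
\begin{enumerate}
\item One quadratic RAP yields $x\in\Feas$ with $\sum_ia_if(y_i/\rho_K)\le\OPT_f$ for all non-decreasing convex $f$.
\item If $K>0$, one quadratic RAP yields $x\in\Feas$ with $\sum_ia_if(\bar\rho_Ky_i)\le\OPT_f$ for all non-increasing convex $f$.
\end{enumerate}
For each $K$, if either factor is decreased, there are instances in which no such $x$ exists.
\end{corollary}

\begin{proof}
Every relevant cell $[y-w,y]$ has $y\ge(K+1)w$. So the instance is $(\omega,0)$-bounded for $\omega(y)=\varepsilon y$ with $\varepsilon=1/(K+1)$, and here $1-\varepsilon c^*(\varepsilon,0)=1/\rho_K$. Likewise, the mirror image is $(\omega,0)$-bounded for $\omega(y)=\varepsilon y$ with $\varepsilon=-1/K$, and here $1-\varepsilon c^*(\varepsilon,0)=\bar\rho_K$. Conversely, either form of boundedness implies $x_i+a_ib_i\ge K$ for every activity that has a relevant cell. Thus the instances of Theorem~\ref{th_main}(3), mirrored in the second case, prove sharpness.
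\end{proof}

We now drop the monotonicity of $f$. The levels must then be allowed to move in both directions, and there is a trade-off between the two displacements. The next theorem describes it completely.

\begin{theorem}\label{th_two}
Let $0<w_{\min}\le w_{\max}$, $\lambda=w_{\min}/w_{\max}$, and $\delta^-,\delta^+\ge0$. The following are equivalent:
\begin{enumerate}
\item Every instance with $w_{\min}\le1/a_i\le w_{\max}$ for all $i$ has a feasible solution $x$ such that
\begin{equation}\label{eq_two}
\sum_{i\in\N}a_i\min_{y_i-\delta^-\le s\le y_i+\delta^+}f(s)\ \le\ \OPT_f\qquad\text{for all convex }f:\mathbb R\to\mathbb R.
\end{equation}
\item We have $\delta^-+\delta^+\ge w_{\max}-w_{\min}$ and $\min\{\delta^-,\delta^+\}\ge c^*(0,\lambda)\,w_{\max}$.
\end{enumerate}
In that case, $x$ is obtained from one quadratic RAP with $2n$ variables. For $\delta^-=\delta^+=\frac12(w_{\max}-w_{\min})$, every optimal solution of $(a,b)$-Q/SC/I satisfies \eqref{eq_two}.
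\end{theorem}

\begin{proof}
Assume (2). By mirroring, we may suppose $\delta^-\le\delta^+$. Since $\mu/(1+\mu)\le\frac12$ on $[0,1]$, we have $c^*(0,\lambda)\le\frac12(1-\lambda)$. We may therefore decrease the displacements, preserving (2), until $\delta^-\le\delta^+$ and $\delta^-+\delta^+=w_{\max}-w_{\min}$. Take $\omega\equiv w_{\max}$ and $c=\delta^-/w_{\max}$, and let $x$ minimize $\Psi_c$. By Theorem~\ref{th_main},
\begin{equation}\label{eq_up}
\textstyle\sum_ia_if(y_i-\delta^-)\le\OPT_f\qquad\text{for all non-decreasing convex }f.
\end{equation}
The price is now $\kappa(y,w)=\min\{y,\ y+\frac12(w_{\max}-w)-\delta^-\}$. For $w\in[w_{\min},w_{\max}]$, it satisfies
\[
y-\delta^-\le\kappa(y,w)\le y,\qquad w_{\min}\le\kappa(y,w)-(y-w)\le w_{\max}-\delta^-=w_{\min}+\delta^+ .
\]
Hence the inequality $\kappa(y_i,w_i)\le\kappa(y_k+w_k,w_k)$ implies
\begin{equation}\label{eq_ends}
y_k+w_k\ge y_i-\delta^+\quad\text{and}\quad y_k\ge y_i-w_i-\delta^+\qquad\text{for all }(i,k)\in\E(x).
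\end{equation}
Combining these two inequalities with coefficients $1-\theta$ and $\theta$ gives Condition~\ref{cond} with all $d_i=\delta^+$. Moreover, mirroring just interchanges the two inequalities. So Lemma~\ref{lem_cond} applies to $-x$ in the mirror image, and
\begin{equation}\label{eq_down}
\textstyle\sum_ia_if(y_i+\delta^+)\le\OPT_f\qquad\text{for all non-increasing convex }f.
\end{equation}
Given any convex $f$, let $t$ minimize it on a compact interval that contains all arguments in question. On this interval, $f=f_1+f_2$, where $f_1(s)=f(\max\{s,t\})-f(t)$ is convex and non-decreasing and $f_2(s)=f(\min\{s,t\})$ is convex and non-increasing. The $i$th minimum in \eqref{eq_two} equals $f_1(y_i-\delta^-)+f_2(y_i+\delta^+)$. As $\OPT_{f_1}+\OPT_{f_2}\le\OPT_f$, inequality \eqref{eq_two} follows from \eqref{eq_up} and \eqref{eq_down}. If $\delta^-=\delta^+$, the price of each cell is its midpoint plus $\frac12w_{\min}$. Then $\Psi_c$ and the quadratic objective differ by a constant on $\Feas$, which proves the last claim.

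Now assume (1). Theorem~\ref{th_main}(3) with $\omega\equiv w_{\max}$ and its mirror image give the bound on $\min\{\delta^-,\delta^+\}$. Suppose that $\delta^-+\delta^+<w_{\max}-w_{\min}$, and choose $t$ with $\delta^+<t<w_{\max}-w_{\min}-\delta^-$. Take $\Feas=\{e^1,e^2\}$ with $I_{1,1}=[0,w_{\max}]$ and $I_{2,1}=[t,t+w_{\min}]$. Both $f(s)=(s-t-w_{\min})^+$ and $f(s)=(t-s)^+$ have $\OPT_f=0$. The solution $e^1$ violates \eqref{eq_two} for the first function, and $e^2$ violates it for the second.
\end{proof}

For equal weights, Theorem~\ref{th_two} allows $\delta^-=\delta^+=0$ and is the known integer reduction. The continuous reduction is a limiting case. Given a real-valued submodular $r$ and $\ell\in\mathbb N$, the function $r_\ell(S)=\lfloor\ell r(S)\rfloor+|S|(n-|S|)$ is submodular, because its second term has slack at least $2$ on incomparable sets. Its integer bases, divided by $\ell$, converge in the Hausdorff metric to the base polyhedron of $r$. Indeed, the greedy vertices converge, and every base of $r_\ell$ can be rounded coordinatewise to an integer base \cite{Fuj05}. Apply Theorem~\ref{th_two} to $r_\ell$ with weights $\ell a$. The displacements are $O(1/\ell)$, so any limit point of the rescaled solutions minimizes every $\Phi_f$ over the base polyhedron of $r$. In particular, it is the unique quadratic optimum.

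Equal weights are not the only ones for which nothing is lost.

\begin{theorem}\label{th_exact}
For $a\in\mathbb R^n_{>0}$ and $b\in\mathbb R^n$, the following are equivalent:
\begin{enumerate}
\item For every $\Feas$, each optimal solution of $(a,b)$-Q/SC/I minimizes $\Phi_f$ for all convex $f$.
\item Every $\Feas$ of type Box contains a point that minimizes $\Phi_f$ for all convex $f$.
\item Whenever $a_i>a_k$, both $\dfrac{a_k}{a_i-a_k}$ and $\dfrac{a_ia_k(b_k-b_i)}{a_i-a_k}$ are integers.
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that (3) holds if and only if no cell lies in the interior of another cell. Only $I_{i,j'}\subset\operatorname{int}I_{k,j}$ with $a_i>a_k$ is possible. The map $y\mapsto a_i(y-b_i)$ sends the cells of $i$ to the unit intervals with integer endpoints. It sends those of $k$ to the intervals $[s_j,s_j+1+g]$, where $g=(a_i-a_k)/a_k$ and $s_j=a_i(b_k-b_i)+j(1+g)$. Such an interval contains one of the unit intervals in its interior precisely if the fractional part of $s_j$ exceeds $1-g$. For irrational $g$ this happens for some $j$, by density. For $g=p/q$ in lowest terms, the largest fractional part is $1-1/q+\xi$, where $\xi\in[0,1/q)$ is the residue of $s_0$ modulo $1/q$. It is at most $1-g$ if and only if $p=1$ and $\xi=0$. This says that $1/g$ and $s_0/g$ are integers, which is (3).

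Clearly (1) implies (2). If (3) fails, take cells $[t,t']\subset\operatorname{int}I$ and box constraints that leave only the choice of filling one of them. The function $(s-t')^+$ strictly prefers $[t,t']$, and $(t-s)^+$ strictly prefers $I$. So (2) fails.

Finally, assume (3), let $x$ be a quadratic optimum, and let $(i,k)\in\E(x)$. The midpoint of $I_{i,x_i}$ is at most that of $I_{k,x_k+1}$. As neither cell lies in the interior of the other, their lower endpoints and their upper endpoints are ordered in the same way. This is \eqref{eq_ends} with $\delta^+=0$. Thus Condition~\ref{cond} holds with $d=0$ in the instance and in its mirror image. Lemma~\ref{lem_cond} and the decomposition $f=f_1+f_2$ above give (1).
\end{proof}

For $b=0$, condition (3) says that the ratio of any two different weights is a ratio of consecutive integers. Examples are $(2,3,4)$ and $(6,8,9,12)$. Such sets of integers are known from Heath-Brown's work on the divisor function \cite{HB}, and they exist in every size: if $A$ is one and $L$ is a common multiple of its elements, then $\{L\}\cup(L+A)$ is another.

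\section{Algorithms and complexity results for special cases}\label{sec_alg}

If $f$ is known and an exact optimum is required, the solution has to depend on $f$. We show that this dependence can be confined to $2n$ binary decisions that are the same for all $f$. The proof is a proximity argument in the spirit of \cite{Hochbaum,MST}. For unconstrained apportionment, related comparisons with linear divisor sequences underlie the linear-time algorithms of \cite{CE,RW}.

\begin{theorem}\label{th_three}
Let $w=(w_i)_{i\in\N}$, and let $p$ and $q$ be optimal for $(a,b+\frac12w)$-Q/$\beta$/I and $(a,b-\frac12w)$-Q/$\beta$/I, respectively. For every convex $f$, the problem $(a,b,f)$-S/$\beta$/I has an optimal solution $z$ with
\begin{equation}\label{eq_box}
q_i-1\le z_i\le p_i+1\qquad\text{for all }i\in\N .
\end{equation}
Such a solution is obtained from at most $3n$ evaluations of $f$, at points that do not depend on $f$, and one further quadratic RAP of type $\beta$ with at most $2n$ binary variables.
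\end{theorem}

\begin{proof}
The marginal costs in the two quadratic problems are the upper and the lower endpoints of the cells, respectively. First let $f$ be strictly convex and let $z$ be optimal. Suppose $z_i\ge p_i+2$. Lemma~\ref{lem_exchange}(1) gives $k$ with $z_k<p_k$ such that $z-e^i+e^k$ and $p+e^i-e^k$ are feasible. By optimality of $p$,
\[
Y_k(z_k+1)\le Y_k(p_k)\le Y_i(p_i+1)\le Y_i(z_i-1).
\]
So $I_{k,z_k+1}$ lies to the left of $I_{i,z_i}$, and $z-e^i+e^k$ is strictly cheaper than $z$, a contradiction. Similarly, if $z_i\le q_i-2$, there is $k$ with $z_k>q_k$ such that $q-e^i+e^k$ and $z+e^i-e^k$ are feasible. Then
\[
Y_i(z_i+1)\le Y_i(q_i-1)\le Y_k(q_k)\le Y_k(z_k-1),
\]
and $z+e^i-e^k$ is strictly cheaper than $z$. This proves \eqref{eq_box}. For general $f$, apply this to $f(y)+\zeta y^2$. Since $\Feas$ is finite, its optimal solutions are optimal for $f$ when $\zeta>0$ is small.

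Because $p(\N)=q(\N)$, the side lengths of the box \eqref{eq_box} add up to $2n$. Intersect it with the given bounds, and split the variables into binary ones, one for each remaining cell. Give each the slope $s$ of the chord of $f$ over its cell as cost. The cells have at most $3n$ endpoints. The slopes are non-decreasing within each activity, so this problem is equivalent to minimizing $\Phi_f$ over the feasible points of the box. Finally, for $\xi\in\{0,1\}$, the cost $s\xi$ equals $\frac12(\xi+s-\frac12)^2$ up to a constant.
\end{proof}

The total side length $2n$ is optimal up to an additive $2$. To see this, share $n-1$ units among $n-1$ activities with the single cell $[-1,1]$ and one activity with $n-1$ cells inside $[-\frac12,\frac12]$. For $f(s)=(s-\frac12)^+$ the last activity must receive all units, and for $f(s)=(-\frac12-s)^+$ it must receive none. A box containing both solutions has total side length at least $2n-2$.

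All auxiliary problems have the constraint type of the original one and at most twice as many variables. The running times for integer quadratic RAPs collected in \cite[Section~4]{SGH} therefore give the following result, in the same arithmetic model and with unit cost for evaluating $f$.

\begin{corollary}\label{cor_time}
For arbitrary $a$ and $b$, the solutions in Theorems~\ref{th_main} and~\ref{th_two} and an optimal solution of $(a,b,f)$-S/$\beta$/I can be computed in $O(n)$ time for Box and GBC, in $O(n\log m)$ time for NC, and in $O(n^2)$ time for LC.
\end{corollary}

In particular, these integer complexity bounds of \cite{SGH} remain valid despite example \eqref{eq_example}. Faster algorithms for the quadratic problems carry over in the same way.

\section{Impact on applications}\label{sec_app}

\subsection{Load balancing on machines with different speeds}

Suppose that unit jobs are assigned to machines with speeds $a_i$, and that each job may use a given subset of the machines. The vectors of job counts are the integer bases of the function $r(S)$ that counts the jobs with an admissible machine in $S$. The level $y_i=x_i/a_i$ is the finishing time of machine $i$.

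Corollary~\ref{cor_mult} applies with $K=0$. The price \eqref{eq_price} of the $j$th job on machine $i$ is $\min\{j,\frac85(j-\frac12)\}/a_i$, that is,
\[
\frac{4/5}{a_i},\quad\frac2{a_i},\quad\frac3{a_i},\quad\frac4{a_i},\quad\dots
\]
An assignment of minimum total price is thus within a factor $5/4$ of the optimum for all norms $(\sum_ia_iy_i^p)^{1/p}$ with $p\ge1$, and, in the limit, for the makespan. The same holds for all objectives
\[
T_s(y)=\min_t\Bigl\{st+\sum_ia_i(y_i-t)^+\Bigr\},\qquad 0<s\le\sum_ia_i,
\]
which measure the work done by the most heavily loaded $s$ units of capacity.

Example \eqref{eq_example} shows that $5/4$ cannot be improved. The allocation $(2,0)$ has makespan $\frac25$, and the others have makespan at least $\frac12$. On the other hand, $(2,0)$ has $T_5=2$, whereas $(1,1)$ has $T_5=\frac85$. The unmodified quadratic objective does not achieve this factor. With $R\ge2$ unrestricted jobs and speeds $(2R-2,1)$, its optimum uses the slow machine and misses the optimal makespan by a factor of at least $2-2/R$.

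\subsection{Stratified sampling and apportionment}

For strata of sizes $N_i$ and standard deviations $S_i$, the part of the sampling variance that depends on the sample sizes is $\sum_iN_i^2S_i^2/x_i$. This is $\Phi_f$ with $a_i=N_iS_i$, $b=0$, and $f(y)=1/y$. In apportionment, $a_i$ is the population of a state and $y_i$ is its number of seats per inhabitant. In both settings one usually requires $x_i\ge1$, so that Corollary~\ref{cor_mult}(2) applies with $K=1$.

After undoing the mirroring, the price of raising $x_i$ from $j$ to $j+1$ is $\max\{j,\frac{2}{3\sqrt3}(2j+1)\}/a_i$. The resulting divisors are $2/\sqrt3,2,3,4,\dots$, which are those of Adams' method \cite{BY} with the divisor $1$ replaced by $2/\sqrt3$. Under any submodular constraints, this rule attains at least $\sqrt3/2\approx0.866$ times the maximum of every $a$-weighted power mean of the levels with exponent at most $1$. This covers the geometric mean, the minimum level, and the harmonic mean, which corresponds to the sampling variance. For any one exponent $p\in(-\infty,1]$, Corollary~\ref{cor_time} gives an exact optimum under box constraints in linear time.

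\section{Conclusions and outlook}\label{sec_con}

We have extended the quadratic reduction for $(a,b,f)$-separable RAPs to integer variables with arbitrary weights. One quadratic problem gives the best guarantee that a single allocation can offer in the worst case, and this worst case already occurs with two activities and one unit. The loss disappears on all feasible sets exactly under an arithmetic condition on $(a,b)$. For a known cost function, it can be removed by solving three quadratic problems.

Two questions remain open. Our constants are optimal over classes of instances, and we do not know the complexity of finding the smallest displacement for a given instance. Also, our proof relies on exchanges between two activities. It would be interesting to know which feasible sets with longer exchanges admit a guarantee that is independent of $n$.

\appendix

\section{Decomposition into exchangeable pairs}\label{app_hall}

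We prove Lemma~\ref{lem_exchange}(2). Call $S$ tight if $x(S)=r(S)$. The set $\N$ is tight, and by submodularity tight sets are closed under union and intersection. Let $S_k$ be the smallest tight set containing $k$. If $i\in S_k\setminus\{k\}$, every set containing $k$ but not $i$ has slack at least $1$, so $(i,k)\in\E(x)$.

Let $P=\{i\mid x_i>z_i\}$ and $Q=\{k\mid x_k<z_k\}$. For $A\subseteq Q$, the set $S=\bigcup_{k\in A}S_k$ is tight. Hence $z(S)\le x(S)$, and
\[
\sum_{k\in A}(z_k-x_k)\le\sum_{k\in S\cap Q}(z_k-x_k)\le\sum_{i\in S\cap P}(x_i-z_i).
\]
Form a bipartite graph with $z_k-x_k$ copies of each $k\in Q$ and $x_i-z_i$ copies of each $i\in P$, in which copies of $k$ and $i$ are adjacent if $i\in S_k$. Its two sides have equal size, and the last inequality is Hall's condition. A perfect matching gives the required sum. \qed

\section{A proof of the price inequality}\label{app_price}

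We prove Lemma~\ref{lem_price}. Write $\kappa=\kappa(y,w)$, $v=\sigma^{-1}(\kappa)$, and $M=\tau(v)=v-\frac12\omega(v)$. Define
\[
T(\theta)=y-\max\Bigl\{c\,\omega(y)+\theta w,\frac{c\,\omega(y)}{1-\theta}\Bigr\},\qquad
h(\theta)=\begin{cases}(1-2\theta)\kappa+2\theta M&\text{if }\theta\le\frac12,\\ v-\theta\omega(v)&\text{if }\theta\ge\frac12.\end{cases}
\]
Both branches of $h$ equal $M$ at $\frac12$, and the second can be written as $2\theta M-(2\theta-1)v$. We show that $y'-\theta w'\ge h(\theta)\ge T(\theta)$ on $[0,1)$.

\paragraph{The first inequality.} From $\kappa(y',w')\ge\kappa$ we get $y'\ge\kappa$ and $y'-w'/2\ge M$. The identity
\[
y'-\theta w'=(1-2\theta)y'+2\theta(y'-w'/2)
\]
now gives the claim for $\theta\le\frac12$, and also for $\theta\ge\frac12$ if $y'\le v$. If $\theta\ge\frac12$ and $y'>v$, then $y'-\theta w'\ge y'-\theta\omega(y')\ge v-\theta\omega(v)$, because $\theta\varepsilon\le1$.

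\paragraph{The second inequality when $\kappa=y$.} Put $\mu=w/\omega(y)\in[\lambda,1]$ and $G(\theta)=\max\{c+\theta\mu,\,c/(1-\theta)\}$, so that $T(\theta)=y-G(\theta)\omega(y)$. We claim that
\begin{equation}\label{eq_G}
(1-c\varepsilon)G(\theta)\ge\theta-c\qquad\text{for all }\theta\in[0,1).
\end{equation}
Fix $\theta$ and let $\nu=\max\{\mu,c/(1-\theta)\}>0$. Then $G(\theta)=c+\theta\nu$ and $0\le\theta\le1-c/\nu$. The affine function $s\mapsto(1-c\varepsilon)(c+s\nu)-s+c$ is nonnegative at $s=0$. At $s=1-c/\nu$ its value is
\[
\nu(1-c\varepsilon)-1+c+\frac c\nu=\frac{c(1+\nu-\varepsilon\nu^2)-\nu(1-\nu)}{\nu}.
\]
If $\nu\le1$, this is nonnegative because $\nu\ge\lambda$ and $c\ge c^*(\varepsilon,\lambda)$. If $\nu>1$, it is nonnegative because $\nu(1-c\varepsilon)\ge1-c$. So the function is nonnegative at $s=\theta$, which is \eqref{eq_G}.

Since $y=\sigma(v)$, we have $\omega(y)=(1-c\varepsilon)\omega(v)$, and in particular $\omega(v)>0$. By \eqref{eq_G},
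\[
T(\theta)\le y-(\theta-c)\omega(v)=v-\theta\omega(v).
\]
This settles $\theta\ge\frac12$ and shows $T(\frac12)\le M$. For $\theta\le\frac12$ we have $2\theta(c+\mu/2)\le c+\theta\mu$ and $4\theta c\le c/(1-\theta)$. Thus $G(\theta)\ge2\theta G(\frac12)$, and
\[
T(\theta)\le(1-2\theta)y+2\theta T(\tfrac12)\le h(\theta).
\]

\paragraph{The second inequality when $\kappa<y$.} Now the minimum in \eqref{eq_price} is attained by the second term, so $y-w/2=M$. From $w\le\omega(y)$ we get $\tau(y)\le M=\tau(v)$. Hence $y\le v$ and $\sigma(y)\le\kappa$. For $\theta\le\frac12$,
\[
T(\theta)\le\sigma(y)-\theta w=(1-2\theta)\sigma(y)+2\theta\bigl(\sigma(y)-w/2\bigr)\le(1-2\theta)\kappa+2\theta M .
\]
For $\theta\ge\frac12$, the equalities $w=2(y-M)$ and $\omega(v)=2(v-M)$ give
\[
T(\theta)-h(\theta)\le\sigma(y)-\theta w-v+\theta\omega(v)=(2\theta-1)(v-y)-c\,\omega(y).
\]
Moreover, $(1-c\varepsilon)(v-y)=\kappa-\sigma(y)\le y-\sigma(y)=c\,\omega(y)$. So $T(\theta)\le h(\theta)$ whenever $2\theta-1\le1-c\varepsilon$. In the remaining case $c\varepsilon>2(1-\theta)$, so that $\varepsilon>0$ and $c/(1-\theta)>1/\varepsilon$. Then
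\[
T(\theta)\le y-\frac{\omega(y)}\varepsilon=v-\frac{\omega(v)}\varepsilon\le v-\theta\omega(v),
\]
where we used $\omega(v)\ge\omega(y)>0$ and $1/\varepsilon\ge1$. This completes the proof. \qed

\end{document}
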